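# A Sharp Sample Size Threshold for Predicting Ill-Conditioned Autoregressive Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider one-step prediction of a stationary Gaussian AR(∞) process whose transfer function is analytic in a disc of radius $\rho>1$, where its modulus varies by a factor of at most $\kappa$. The known minimax bounds for this class require a sample size polynomial in $\kappa$. We show that, for error measured relative to the innovation variance, the critical sample size is

$$N=\frac{4\rho}{\pi(\rho^2-1)}\ln\kappa .$$

The minimax risk passes from infinity to zero in a window of width $\sqrt N$, and we find its limit throughout the window. Above the threshold we obtain the exact asymptotics of the minimax risk. It is of order $\ln n/n$ even when $\kappa$ is exponential in the sample size $n$. In that regime least squares autoregression is inconsistent, whatever its order.

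## 1 Introduction

A stationary series of unknown structure is usually predicted by fitting a long autoregression. Shibata (1980) developed the efficiency theory of this method for prediction of an independent copy of the series. Ing and Wei (2005) extended it to prediction of the observed series, and Jirak and Köstenberger (2024) obtained sharp oracle inequalities for order selection.

Goldenshluger and Zeevi (2001) took the minimax point of view. They assumed that the moving average transfer function satisfies $l\le|\Psi(z)|\le L$ in the disc of radius $\rho>1$, and proved that regularized least squares has prediction risk $O(\ln n/n)$. For a related analytic class, Efromovich (1998) found asymptotically minimax estimators of the spectral density.

In this theory the bounds on the spectrum are treated as constants. The order recommended by Goldenshluger and Zeevi involves neither $l$ nor $L$, but their theorems require $n$ to exceed a multiple of $(L/l)^5$. Spectra that range over many orders of magnitude are common, and they are a main reason for tapering [Thomson (1982)]. Dahlhaus (1988) studied parametric models whose peaks sharpen with $n$, and showed that exact likelihood remains efficient where the Whittle and conditional likelihoods do not.

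More is known when the spectrum is given. Borichev, Kononova and Sodin (2019) estimate the finite-past prediction error for spectra with deep zeros; see also the survey of Babayan and Ginovyan (2022). For weights of the form $e^{a\cos\lambda}$ with $a$ proportional to $n$, Toeplitz determinants undergo the phase transition of Gross and Witten (1980) and Wadia (1980), analyzed in detail by Baik, Deift and Johansson (1999). McLaughlin and Miller (2006) treat orthogonal polynomials for more general exponentially varying weights. These works involve no estimation.

We ask how ill-conditioned an *unknown* process can be if it is to be predicted from $n$ observations, and what the conditioning costs. The answer is governed by the group delay $\tau(\lambda)$ of the whitening filter. At frequency $\lambda$, a record of length $n$ is worth $n-2\tau(\lambda)$ observations. Prediction breaks down when this number can be substantially negative. When it is uniformly of order $n$, its harmonic mean determines the exact minimax constant. To our knowledge, the minimax threshold, the profile of the transition and the formula for the risk are new. All bounds, upper and lower, concern prediction of the observed realization.

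Section 2 sets up the problem and Section 3 states the results. Sections 4 and 5 contain examples and remarks. Proofs occupy Appendices A, B and C.

## 2 Minimax framework and overview of results

Let $X_t=\sum_{j\ge0}\psi_j\varepsilon_{t-j}$ be a real stationary Gaussian process with mean zero, variance one and $\psi_0=1$. We write its transfer function as

$$\Psi(z)=\sum_{j\ge0}\psi_jz^j=e^{g(z)},\qquad g(z)=\sum_{j\ge1}g_jz^j,$$

and identify the process with $g$. The $g_j$ are the parameters of the exponential model of Bloomfield (1973).

An integral without limits means $(2\pi)^{-1}\int_{-\pi}^{\pi}d\lambda$, with $z=e^{i\lambda}$, and $\|\cdot\|$ is the corresponding $L^2$ norm. The innovation variance is $\sigma_g^2=\|e^g\|^{-2}$, and the spectral density is $f_g=\sigma_g^2|e^g|^2$.

Fix $\rho>1$. For $0<l<1<L$ and $\kappa>1$ define

$$\mathcal H_\rho(l,L)=\{g\text{ analytic in }|z|<\rho:\ l\le|e^{g}|\le L\text{ there}\},\qquad \mathcal H_\rho[\kappa]=\bigcup_{L/l=\kappa}\mathcal H_\rho(l,L).$$

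The symbol $\mathcal H$ stands for either class. Both are convex sets of functions $g$.

For a predictor $\hat X$ based on $X_1,\dots,X_n$, the relative risk and the minimax risk are

$$R(\hat X,g)=\frac{E_g(\hat X-X_{n+1})^2}{\sigma_g^2}-1,\qquad \mathcal R^*[n,\mathcal H]=\inf_{\hat X}\sup_{g\in\mathcal H}R(\hat X,g).$$

**Remark 1** For fixed $l$ and $L$, the risk $R$ is equivalent, up to constants, to the excess error used by Goldenshluger and Zeevi. When $L/l$ grows, $\sigma_g^2$ may be very small, and dividing by it makes the criterion independent of the scale of the series. Those authors require analyticity on the closed disc. This changes none of our results, since $g(z)$ may be replaced by $g(rz)$, $r\uparrow1$, in the lower bounds.

Let $\mathsf B$ be the backshift operator. A polynomial $p$ of degree at most $n$ with $p(0)=1$ *generates* the predictor $X_{n+1}-p(\mathsf B)X_{n+1}$. If $g$ is known, the least possible value of $1+R$ is

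$$V_n(g)=\min\{\|pe^g\|^2:\ \deg p\le n,\ p(0)=1\}. \tag{1}$$

We denote the minimizer by $p_{n,g}$.

The group delay of the whitening filter $1/\Psi$, and the critical sample size, are

$$\tau_g(\lambda)=-\operatorname{Re}\,zg'(z)=-\sum_{j\ge1}jg_j\cos j\lambda,\qquad N=2\sup_{g\in\mathcal H}\max_\lambda\tau_g(\lambda).$$

By Lemma 1 below,

$$N=\frac{4\rho}{\pi(\rho^2-1)}\ln\kappa\qquad\text{for }\mathcal H_\rho[\kappa], \tag{2}$$

and, with $q(\lambda)=4\sum_{j\ge1}j\rho^{-j}\cos j\lambda$,

$$N=\min_{y\in\mathbf R}\int\big[(q-y)_+\ln(1/l)+(y-q)_+\ln L\big]\qquad\text{for }\mathcal H_\rho(l,L). \tag{3}$$

We show that $\mathcal R^*$ is exponentially large when $n/N$ stays below one, and of order $\ln n/n$ when $n/N$ stays above one.

Throughout, $c$, $C$ and $n_0$ are positive constants that depend only on $\rho$, and on $\epsilon$ where that parameter appears. In particular, they never depend on $l$, $L$ or $\kappa$.

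## 3 Main results

We use two predictors. Both follow the classical scheme of estimation over a net, the second with a one-step correction [Le Cam (1986)].

For a function $h$ on the circle with Fourier coefficients $\hat h_k$, put

$$\|h\|_\#=\sum_k(1+|k|)|\hat h_k|,\qquad T_n(h)=(\hat h_{j-k})_{j,k=1}^n.$$

The norm $\|\cdot\|_\#$ is submultiplicative. Let $\mathcal N_n$ be a maximal $1/(8n)$-separated subset of $\mathcal H$ in this norm.

The **plug-in predictor** $\tilde X$ is generated by $p_{n,\tilde g}$, where $\tilde g$ maximizes the exact Gaussian likelihood of $X_1,\dots,X_n$ over $\mathcal N_n$.

For the **corrected predictor** $\hat X_*$, put

$$k=\lceil\sqrt n\rceil,\qquad m=n-k,\qquad d_n=\Big\lceil\frac{\ln(nN^2)}{2\ln\rho}\Big\rceil .$$

Compute $\tilde g\in\mathcal N_m$ from $\mathbf X=(X_1,\dots,X_m)^\top$. For $g\in\mathcal H$ define

$$h_{j,g}=\frac{\cos j\lambda}{m-2\tau_g(\lambda)},\qquad M_j(g)=T_m(f_g)^{-1}T_m(h_{j,g}f_g)T_m(f_g)^{-1},$$

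$$U_j(g)=\mathbf X^\top M_j(g)\mathbf X-\operatorname{tr}[M_j(g)T_m(f_g)].$$

Set $\hat g(z)=\sum_{j\le d_n}(\tilde g_j+U_j(\tilde g))z^j$. Then $\hat X_*$ is generated by

$$\hat p=p_{m,\tilde g}\,\big(1+[\tilde g-\hat g]_k\big), \tag{4}$$

where $[\cdot]_k$ denotes the Taylor polynomial of degree $k$.

### 3.1 The threshold

**Theorem 1** *(i) If $n\le N-CN^{1/3}$, then*

$$1+\mathcal R^*[n,\mathcal H]\ \ge\ \sup_{g\in\mathcal H}V_n(g)\ \ge\ \exp\{c(N-n)^2/N\}.$$

*(ii) There is $\eta=\eta(\rho)>0$ such that, if $n\ge\max\{n_0,(1-\eta)N\}$, then*

$$1+R(\tilde X,g)\le(1+n^{-1/3})\,V_n(g)\qquad\text{for all }g\in\mathcal H.$$

By part (ii), ignorance of the spectrum costs asymptotically nothing, even somewhat below the threshold. This allows us to resolve the transition.

**Theorem 2** *Let $\beta=(\rho^2+1)^2/(\rho^2-1)^2$. If $\kappa\to\infty$ and $(N-n)/\sqrt N\to x\in\mathbf R$, then*

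$$\mathcal R^*\big[n,\mathcal H_\rho[\kappa]\big]\ \longrightarrow\ \exp\Big\{\frac{x_+^2}{2\beta}\Big\}-1.$$

The minimax risk is nonincreasing in $n$, since early observations can be discarded. We therefore obtain two terms of the sample complexity.

**Corollary 1** *Fix $r>0$. As $\kappa\to\infty$, the least $n$ for which $\mathcal R^*[n,\mathcal H_\rho[\kappa]]\le r$ is*

$$N-(1+o(1))\sqrt{2\beta N\ln(1+r)},\qquad N=\frac{4\rho\ln\kappa}{\pi(\rho^2-1)}.$$

### 3.2 The exact risk above the threshold

Define

$$J_n(g)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\lambda}{n-2\tau_g(\lambda)}.$$

Since $\int\tau_g=0$, we have $1/n\le J_n(g)\le1/(n-N)$ whenever $n>N$.

**Theorem 3** *Let $0<\epsilon<1$, $\epsilon\le N\le(1-\epsilon)n$ and $n\ge n_0$. Then*

$$R(\hat X_*,g)\le d_nJ_n(g)+C/n\qquad\text{for all }g\in\mathcal H, \tag{5}$$

*and*

$$\Big|\mathcal R^*[n,\mathcal H]-\frac{\ln(nN^2)}{2\ln\rho}\,\sup_{g\in\mathcal H}J_n(g)\Big|\le\frac{C\ln\ln n}{n}. \tag{6}$$

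**Remark 2** If $\kappa\ge3$ and $\ln\kappa=o(n)$, then (6) gives

$$\mathcal R^*\big[n,\mathcal H_\rho[\kappa]\big]\sim\frac{\ln n+2\ln\ln\kappa}{2n\ln\rho}.$$

The cost of conditioning is thus doubly logarithmic. Theorems 1 and 3 also show that for $\mathcal H_\rho(l,L)$ any fixed accuracy requires $(1+o(1))N$ observations as $N\to\infty$, with $N$ given by (3).

### 3.3 Prediction by least squares

As in Goldenshluger and Zeevi (2001, Section 3.2), let an autoregression of nonrandom order $1\le d<n/4$ be fitted to $X_1,\dots,X_m$, where now $m=\lfloor n/2\rfloor$. Put $Z_t=(X_{t-1},\dots,X_{t-d})^\top$.

Their estimator minimizes $\sum_{t=1}^m(X_t-\theta^\top Z_t)^2+|\theta|^2$, with unobserved entries of $Z_t$ set to zero. Ordinary least squares minimizes $\sum_{t=d+1}^m(X_t-\theta^\top Z_t)^2$. Denote the corresponding predictors $\hat\theta^\top Z_{n+1}$ by $\hat X^d_{\rm reg}$ and $\hat X^d_{\rm ols}$.

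**Theorem 4** *Let $C\le N\le n$. For every $1\le d<n/4$:*

*(i) $\sup_{g\in\mathcal H}R(\hat X^d_{\rm reg},g)\ge1$ if $n\le e^{cN}$;*

*(ii) $\sup_{g\in\mathcal H}R(\hat X^d_{\rm ols},g)\ge cN/n$.*

So the regularized estimator does need a sample size that is a power of $\kappa$. Ordinary least squares pays at least $\ln\kappa$ where the minimax risk pays $\ln\ln\kappa$. At $n=2N$, for example, its maximal risk stays bounded away from zero, while the minimax risk is $O(\ln n/n)$.

## 4 Examples

For the three radii in the numerical study of Goldenshluger and Zeevi, the constants in Corollary 1 are as follows.

| $\rho$ | $10/9$ | $2$ | $10$ |
|---|---|---|---|
| $N/\ln\kappa$ | 6.03 | 0.849 | 0.129 |
| $\beta$ | 90.8 | 2.78 | 1.04 |

For $\Psi(z)=e^{-az}$ with $a>0$, we have $\tau_g=a\cos\lambda$ and $J_n(g)=(n^2-4a^2)^{-1/2}$. The singularity at $n=2a$ is the Gross–Witten–Wadia transition point.

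Letting $l\downarrow0$ in (3) gives $N\to4\rho(\rho-1)^{-2}\ln L$. Thus, for a transfer function with no zeros in the disc, the upper bound $L$ alone keeps the threshold finite.

## 5 Discussion

1. An ill-conditioned process may need a prediction filter of length about $N$. Least squares estimates every coefficient of this filter. The logarithm of the filter has only about $d_n$ coefficients above the noise level, which explains the gap between Theorems 3 and 4.

2. When $n\ge N$ and $n/N\to1$, Theorem 2 shows that the minimax risk over $\mathcal H_\rho[\kappa]$ tends to zero. We have not determined the rate in this range. Nor have we tracked the dependence of $c$, $C$ and $n_0$ on $\rho$.

3. Our predictors use knowledge of the class, and the search over $\mathcal N_n$ involves $\exp\{O(\ln^2n)\}$ likelihood evaluations. We do not know whether an adaptive polynomial-time method attains the same threshold.

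## A Preliminary results

In the proofs, $n\ge n_0$ is assumed wherever needed. We write $Y=O_*(a)$ if $(E|Y|^p)^{1/p}\le C_pa$ for each fixed $p$.

If $Y$ is a real polynomial of degree $r$ in Gaussian variables, then

$$(E|Y|^p)^{1/p}\le(p-1)^{r/2}(EY^2)^{1/2},\qquad p\ge2 \tag{7}$$

[Janson (1997, Theorem 5.10)]. Taking $p$ of order $\ln M$ shows that any $M$ polynomials of degree at most two satisfy

$$\max_{i\le M}|Y_i|/(EY_i^2)^{1/2}=O_*(\ln 2M), \tag{8}$$

with $0/0=0$.

Put $S=\min\{\ln L,\ln(1/l)\}$ for $\mathcal H_\rho(l,L)$, and $S=\frac12\ln\kappa$ for $\mathcal H_\rho[\kappa]$.

**Lemma 1** *Formulas (2) and (3) hold, $cS\le N\le CS$, and*

$$\sum_j|g_j|\rho^j\le S\ \Longrightarrow\ g\in\mathcal H\ \Longrightarrow\ |g_j|\le2S\rho^{-j}\text{ for all }j. \tag{9}$$

*In $\mathcal H_\rho[\kappa]$, exactly two functions $g^*(\pm z)$ satisfy $2\max\tau_g=N$. The function $\omega_*=2\tau_{g^*}/N$ does not depend on $\kappa$. It attains its maximum $1$ only at $\lambda=0$, and $\omega_*''(0)=-\beta$.*

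If $N\le2n$, then (9) gives $\ln|\mathcal N_n|\le C\ln^2n$, because only $O(\ln n)$ coefficients need to be discretized. Also, the log-spectrum $u_g=\ln f_g$ satisfies

$$2\|g-\bar g\|_\#\le\|u_g-u_{\bar g}\|_\#\le4\|g-\bar g\|_\#. \tag{10}$$

Here and below $\bar g$ denotes a second parameter, not a conjugate.

### A.1 Prediction with a known spectrum

Let $|D|$ be the Fourier multiplier $|k|$ on the circle, or $|\xi|$ on the line. Then $\tau_g=-|D|\operatorname{Re}g$. On the line,

$$|D|(1-y^2)_+^{1/2}=1-\frac{|y|\,\mathbf 1_{\{|y|>1\}}}{\sqrt{y^2-1}},\qquad |D|(1-y^2)_+^{3/2}=\tfrac32-3y^2+3|y|(y^2-1)_+^{1/2}. \tag{11}$$

These follow from $|D|(-\operatorname{Im}H)=\operatorname{Re}H'$, applied to $H(\zeta)=\zeta-(\zeta^2-1)^{1/2}$ and $H(\zeta)=(\zeta^2-1)^{3/2}-\zeta^3+\frac32\zeta$. Both functions are analytic in the upper half-plane and vanish at infinity. Both right-hand sides in (11) are $O(y^{-2})$ at infinity.

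For a function $\chi$ on the line, put $\chi_\delta(\lambda)=\delta\sum_{k\in\mathbf Z}\chi((\lambda+2\pi k)/\delta)$. For the smooth functions used below, Poisson summation shows that $\chi_\delta$ has Fourier coefficients $\delta^2\hat\chi(k\delta)/2\pi$, and that

$$|D|\chi_\delta(\lambda)=\sum_k(|D|\chi)\big((\lambda+2\pi k)/\delta\big). \tag{12}$$

**Lemma 2** *Let $\chi$ be the convolution of $\frac12(1-y^2)_+^{1/2}$ with a smooth probability density supported in $[-1,1]$. For $g\in\mathcal H$, any $\lambda_0$, and $0<\delta\le1$,*

$$\ln V_n(g)\ge\frac{\delta^2}{\pi}\int_{\mathbf R}\chi(y)\,[2\tau_g(\lambda_0+\delta y)-n]\,dy-C_\chi\delta .$$

**Lemma 3** *Let $g=\sum_{j\ge1}g_jz^j$ have real coefficients and be analytic on $|z|\le e^s$, where $s>0$. Put*

$$\mu=s(n-2\max\tau_g)-s^3\sum_jj^3e^{js}|g_j|.$$

*If $e^{-\mu}\le s/2$, then $V_n(g)\le1+2e^{-2\mu}/s^2$.*

### A.2 The effective sample size

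Let $P$ be the orthogonal projection of $L^2$ onto $\{pe^g:\deg p<n\}$. Put $K_{n,g}=\sum_i|e_i|^2$, where $(e_i)$ is an orthonormal basis of this space. Then $K_{n,g}$ is nondecreasing in $n$, and $\int K_{n,g}=n$.

The next lemma is a form of the asymptotics known for varying weights [cf. McLaughlin and Miller (2006)]. We prove it in order to have uniformity over $\mathcal H$.

**Lemma 4** *If $g\in\mathcal H$, $N\le2n$, $2\max\tau_g\le(1-\epsilon)n$ and $n\ge n_0$, then*

$$\|p_{n,g}e^g-1\|_\#+\|K_{n,g}-(n-2\tau_g)\|_\infty\le e^{-cn}.$$

For real even $h$, define

$$A_g(h)=T_n(f_g)^{-1/2}\,T_n(hf_g)\,T_n(f_g)^{-1/2}.$$

This is the matrix of $PhP$ in an orthonormal basis, so its operator norm is at most $\|h\|_\infty$. Part (i) of the following lemma is due to Laptev and Safarov (1996). The subscript HS denotes the Hilbert–Schmidt norm.

**Lemma 5** *(i) Let $Q$ be the projection onto the span of finitely many orthonormal functions $e_i$, and put $K=\sum|e_i|^2$. Let $h$ be real and bounded, and let $\nu_i$ be the eigenvalues of $QhQ$ on that span. Suppose that $\varphi$ is convex, with $2M$-Lipschitz derivative, on an interval containing the range of $h$. Then*

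$$0\le\int K\varphi(h)-\sum_i\varphi(\nu_i)\le M\|(1-Q)hQ\|_{\rm HS}^2 .$$

*(ii) We have $\|(1-P)hP\|_{\rm HS}\le\|h\|_\#$, and*

$$\Big|\operatorname{tr}[A_g(h_1)A_g(h_2)]-\int K_{n,g}h_1h_2\Big|\le\|h_1\|_\#\|h_2\|_\#.$$

The last lemma is the main statistical step. It shows that $g$ can be estimated even when $n-2\tau_g$ is slightly negative at some frequencies.

**Lemma 6** *There is $\eta=\eta(\rho)\in(0,1/4)$ with the following property. Let $n\ge\max\{n_0,(1-\eta)N\}$ and $g\in\mathcal H$. Let $\tilde g$ maximize the likelihood over $\mathcal N_n$, and put $\Delta=\|\tilde g-g\|_\#$. Then*

$$P_g(\Delta\ge t)\le\exp\{-n^{0.9}\min(t,t^2)\},\qquad t\ge n^{-0.4}.$$

*Consequently $\Delta e^{a\Delta}=O_*(n^{-0.4})$ for each fixed $a\ge0$.*

## B Proofs of main results

### B.1 Proof of Theorem 1

(i) The first inequality follows from (1). For the second, put $a=N-n$. Choose $g\in\mathcal H$ and a maximum point $\lambda_0$ of $\tau_g$ such that $2\tau_g(\lambda_0)\ge N-a/4$.

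By (9), $|\tau_g''|\le CN$. Hence, with $\delta^2=ca/N$ and $c$ small, $2\tau_g(\lambda_0+\delta y)-n\ge a/2$ for $|y|\le2$. Lemma 2, with any fixed $\chi$, gives

$$\ln V_n(g)\ge ca^2/N-C\sqrt{a/N}.$$

The first term dominates when $a\ge CN^{1/3}$.

(ii) For $\bar g\in\mathcal N_n$, put $t=\|\bar g-g\|_\#$ and $Y_{\bar g}=(p_{n,\bar g}-p_{n,g})(\mathsf B)X_{n+1}$. The variable $Y_{\bar g}$ is a linear function of $X_1,\dots,X_n$, while $p_{n,g}(\mathsf B)X_{n+1}$ is independent of these observations. By (10) and the optimality of $p_{n,\bar g}$,

$$\int|p_{n,\bar g}|^2f_g\le e^{4t}\int|p_{n,\bar g}|^2f_{\bar g}\le e^{4t}\int|p_{n,g}|^2f_{\bar g}\le e^{8t}\sigma_g^2V_n(g).$$

Thus $EY_{\bar g}^2\le(e^{8t}-1)\sigma_g^2V_n(g)$. By (8), Lemma 6 and the Cauchy–Schwarz inequality,

$$EY_{\tilde g}^2\le Cn^{-0.4}(\ln n)^4\,\sigma_g^2V_n(g).$$

The claim follows because $E(\tilde X-X_{n+1})^2=\sigma_g^2V_n(g)+EY_{\tilde g}^2$. ■

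### B.2 Proof of Theorem 2

By monotonicity in $n$ we may assume $x>0$. By Theorem 1(ii) it suffices to prove that $\sup_g\ln V_n(g)\to x^2/(2\beta)$. In this proof, constants may also depend on $x$ and on the auxiliary parameters.

$1^0$. *Lower bound.* Put $a=x\sqrt N$ and $\delta^2=4a/(\beta N)$, so that $a\delta^2=4x^2/\beta$. By Lemma 1, uniformly for $|y|\le2$,

$$2\tau_{g^*}(\delta y)-n=a(1-2y^2)+o(a).$$

Lemma 2 yields

$$\liminf\ln V_n(g^*)\ge\frac{4x^2}{\pi\beta}\int_{\mathbf R}\chi(y)(1-2y^2)\,dy.$$

As the smoothing density concentrates at zero, the integral tends to $\pi/8$. This gives the bound $x^2/(2\beta)$.

$2^0$. *Reduction of the upper bound.* Take any sequence of functions $g\in\mathcal H_\rho[\kappa]$ with $\kappa\to\infty$. Along a subsequence, $g/\ln\kappa$ converges locally uniformly to a member of $\mathcal H_\rho[e]$. Hence $2\tau_g/N$ converges in $C^2$ to some $\omega\le1$.

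If $\max\omega<1$, then $V_n(g)\to1$ by Lemma 4. Otherwise Lemma 1 allows us to assume $\omega=\omega_*$, since the substitution $z\mapsto-z$ preserves $V_n$.

Fix $0<\beta_1<\beta$ and $x_1>x$. The function $2\tau_g$ is even and at most $N$. So there is $\lambda_1>0$ such that eventually

$$2\tau_g(\lambda)\le\begin{cases}N-N\beta_1\lambda^2/2,&|\lambda|\le\lambda_1,\\ (1-c)N,&\lambda_1\le|\lambda|\le\pi.\end{cases} \tag{13}$$

$3^0$. *Raising the spectrum near its critical frequency.* Now put $a=x_1\sqrt N$ and $\delta^2=4a/(\beta_1N)$. Choose $\gamma>0$ with $(1-\gamma)x_1>x$.

Let $\chi$ be the convolution of $(1-y^2)_+^{3/2}$ with the Cauchy density of scale $\alpha$. The second function in (11) is bounded, uniformly continuous, and at least $\frac32(1-2y^2)$. We can therefore fix $\alpha$ so small that $|D|\chi\ge\frac32(1-2y^2)-\gamma$ everywhere. Moreover,

$$\big||D|\chi\big|\le \frac{C}{1+y^2},\qquad \int_{\mathbf R}\chi=\frac{3\pi}8,\qquad|\hat\chi(\xi)|\le Ce^{-\alpha|\xi|}.$$

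Set $v=(a/3)\chi_\delta\ge0$. By (12), $|D|v=O(\sqrt N)$, and eventually

$$2(|D|v)(\delta y)\ge a(1-2y^2-\gamma),\qquad|\delta y|\le\pi.$$

Define $\bar g$ by $\bar g(0)=0$ and $\operatorname{Re}\bar g=\operatorname{Re}g+v-\int v$ on the circle. Then $\tau_{\bar g}=\tau_g-|D|v$. Since $N\beta_1(\delta y)^2/2=2ay^2$, (13) gives

$$2\max\tau_{\bar g}\le N-(1-\gamma)a\le n-c\sqrt N.$$

Further, $|\bar g_j|\le CN\rho^{-j}+Ce^{-\alpha\delta j}$, and $\delta$ is of order $N^{-1/4}$. For $s=N^{-1/3}$ it follows that

$$\sum_j j^3e^{js}|\bar g_j|\le C(N+\delta^{-4})\le CN.$$

Lemma 3 applies with $\mu\ge cN^{1/6}-C$, and shows that $V_n(\bar g)\to1$.

Finally, $\operatorname{Re}g\le\operatorname{Re}\bar g+\int v$ on the circle. Therefore

$$\ln V_n(g)\le2\int v+o(1)=\frac{a\delta^2}{8}+o(1)=\frac{x_1^2}{2\beta_1}+o(1).$$

Let $x_1\downarrow x$ and $\beta_1\uparrow\beta$. ■

### B.3 Proof of Theorem 3

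We use sample sizes $m$ with $n-\lceil\sqrt n\rceil\le m\le n$. Lemma 4 applies to all of them, with $\epsilon/2$ in place of $\epsilon$. By (9), the function $n/(m-2\tau_g)$ and its first three derivatives are bounded. Hence $\|(m-2\tau_g)^{-1}\|_\#\le C/n$, and for $d\le C\ln n$,

$$\sum_{j=1}^d\int\frac{2\cos^2j\lambda}{m-2\tau_g}=dJ_n(g)+O(1/n). \tag{14}$$

$1^0$. *Expansion of the estimator.* Let $d=d_n$ and $m=n-k$. In this step and the next, the matrices $A_g$ have size $m$. Fix $\bar g\in\mathcal N_m$ and put

$$t=\|\bar g-g\|_\#,\qquad v=u_g-u_{\bar g},\qquad W_j(\bar g)=\bar g_j+U_j(\bar g)-g_j-U_j(g).$$

For $j\le d$ we have

$$\|h_{j,\bar g}\|_\infty\le C/n,\qquad\|h_{j,\bar g}\|_\#\le Cd/n,\qquad\|h_{j,\bar g}-h_{j,g}\|_\infty\le Ct/n^2.$$

Since $\int v\cos j\lambda=g_j-\bar g_j$, Lemmas 4 and 5(ii) give

$$E_gU_j(\bar g)=\operatorname{tr}\big[A_{\bar g}(h_{j,\bar g})A_{\bar g}(e^v-1)\big]=g_j-\bar g_j+O(t^2e^{4t}+dt/n).$$

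Also $E_gU_j(g)=0$. The variance of $W_j(\bar g)$ is twice the squared Hilbert–Schmidt norm of

$$A_g(e^{-v})^{-1}A_g(h_{j,\bar g}e^{-v})A_g(e^{-v})^{-1}-A_g(h_{j,g}).$$

This matrix has operator norm at most $Cte^{12t}/n$. Combining the mean and the variance,

$$\big(E_gW_j(\bar g)^2\big)^{1/2}\le Cte^{12t}(t+n^{-1/2}).$$

By (8), Lemma 6 and Hölder's inequality,

$$\hat g_j-g_j=U_j(g)+O_*(n^{-0.8}\ln^2n),\qquad j\le d. \tag{15}$$

$2^0$. *Proof of (5).* By Lemma 5(i),

$$EU_j(g)^2=2\operatorname{tr}A_g(h_{j,g})^2\le2\int K_{m,g}h_{j,g}^2 .$$

Thus $U_j(g)=O_*(n^{-1/2})$. By Lemma 4 and (14),

$$\sum_{j\le d}EU_j(g)^2\le dJ_n(g)+C/n.$$

The choice of $d$ gives $|g_j|\le Cn^{-1/2}\rho^{d-j}$ for $j>d$. Hence $\sum_{j>d}g_j^2\le C/n$ and $\|\hat g-g\|_\#=O_*(n^{-0.4})$.

Now write

$$\hat pe^g=(p_{m,\tilde g}e^{\tilde g})\;e^{g-\tilde g}\;\big(1+[\tilde g-\hat g]_k\big).$$

In the norm $\|\cdot\|_\#$, the first factor is $1+O(e^{-cn})$. The second is $1+g-\tilde g+O_*(n^{-0.8})$. The truncation in the third changes it by $O(e^{-c\sqrt n})$. Multiplying out and using (15), we obtain

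$$\hat pe^g=1-\sum_{j\le d}U_j(g)z^j+\sum_{j>d}g_jz^j+r(z),\qquad\|r\|_\#=O_*(n^{-3/4}).$$

Put $\xi_j=\varepsilon_{n+1-j}/\sigma_g$. Then $|\sum r_j\xi_j|\le\|r\|_\#\sup_j|\xi_j|/(1+j)$, and the supremum is $O_*(1)$. Therefore

$$\frac{X_{n+1}-\hat X_*-\varepsilon_{n+1}}{\sigma_g}=-\sum_{j\le d}U_j(g)\xi_j+\sum_{j>d}g_j\xi_j+O_*(n^{-3/4}).$$

The second moment of the left side is $R(\hat X_*,g)$. Since $m\le n-d$, the variables $\xi_1,\dots,\xi_d$ are independent of the $U_j(g)$ and of the remaining $\xi_j$. So the two sums together have second moment $\sum_{j\le d}EU_j(g)^2+\sum_{j>d}g_j^2$. The remainder contributes $o(1/n)$. This proves (5), and with it the upper bound in (6).

$3^0$. *A prior.* Below, $\Lambda$ denotes any quantity bounded by $C(\ln n)^C$. Fix $g\in\mathcal H$ and put

$$g^0=(1-1/\ln n)g,\qquad\theta=\sqrt{\ln n/n}.$$

Let $d$ now be the largest integer with $\theta\sum_{j\le d}\rho^j\le S/\ln n$. Then $d=d_n+O(\ln\ln n)$.

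For $t\in[-\theta,\theta]^d$, the function $g^t=g^0+\sum_{j\le d}t_jz^j$ lies in $\mathcal H$, by (9) and convexity. Denote its innovation variance by $\sigma_t^2$ and its covariances by $\gamma_t(j)$. The quantities $\|g^t-g^0\|_\#$, $|\sigma_t/\sigma_0-1|$ and $|\gamma_t(j)-\gamma_0(j)|$ are at most $\Lambda n^{-1/2}$.

Give the $t_j$ independent priors with density $\theta^{-1}\cos^2(\pi t_j/2\theta)$. This density has Fisher information $\pi^2/\theta^2$.

Let $m=n-d$. Let $s$ and $s_m$ be the gradients in $t$ of the logarithms of the joint densities of $(t,X_1,\dots,X_n)$ and $(t,X_1,\dots,X_m)$, respectively. Put $G=(Ess^\top)^{-1}$.

$4^0$. *The information matrix.* We have $\partial u_{g^t}/\partial t_j=2(\cos j\lambda-\gamma_t(j))$. The Gaussian Fisher information in a direction $h$ of the log-spectrum is $\frac12\operatorname{tr}A(h)^2$. By Lemmas 4 and 5(ii), the information matrix of $n$ observations therefore satisfies

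$$x^\top I_n(t)x=2\int(n-2\tau_{g^t})\Big[\sum_jx_j(\cos j\lambda-\gamma_t(j))\Big]^2+O(\Lambda|x|^2). \tag{16}$$

The same holds with $m$ in place of $n$.

Let $\mathcal I$ be the matrix of the main term in (16) at $t=0$. Let $\mathcal I_0$ be the same matrix with the $\gamma_0(j)$ omitted. Both have all eigenvalues at least $\epsilon n$, and their difference has rank at most two. Moreover, $Ess^\top=\mathcal I+O(n/\ln n)$ in operator norm. Hence $G$ has operator norm at most $C/n$, and

$$\operatorname{tr}G=\operatorname{tr}\mathcal I_0^{-1}+O(1/n).$$

Now $\mathcal I_0$ is the matrix of $Q\omega Q$, where $\omega=n-2\tau_{g^0}$ and $Q$ projects onto the span of $\sqrt2\cos j\lambda$, $1\le j\le d$. The operator $(1-Q)\cos(i\lambda)Q$ has rank at most $2i$ for each integer $i\ge1$. So (9) gives $\|(1-Q)\omega Q\|_{\rm HS}\le Cn$.

Apply Lemma 5(i) with $\varphi(y)=1/y$ and $M=(\epsilon n)^{-3}$, and then use (14). This yields

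$$\operatorname{tr}G=dJ_n(g^0)+O(1/n)=dJ_n(g)+O(1/n). \tag{17}$$

$5^0$. *Reduction to a linear functional.* Define the residuals

$$w_j=\sigma_0^{-1}p_{m,g^0}(\mathsf B)X_{n+1-j},\qquad0\le j\le d.$$

Both $w=(w_1,\dots,w_d)^\top$ and $X_{n+1}-\sigma_0w_0$ are functions of $X_1,\dots,X_n$ that do not involve $t$. Put $\xi=(\varepsilon_n,\dots,\varepsilon_{m+1})^\top/\sigma_t$. By Lemma 4,

$$\|p_{m,g^0}e^{g^t}-1\|_\#\le\Lambda n^{-1/2},\qquad\Big\|p_{m,g^0}\Big(1-\sum_jt_jz^j\Big)e^{g^t}-1\Big\|_\#\le\Lambda/n.$$

Hence, conditionally on $t$ and uniformly in $t$,

$$|w-\xi|=O_*(\Lambda n^{-1/2}),\qquad w_0-t^\top w=\varepsilon_{n+1}/\sigma_0+O_*(\Lambda/n). \tag{18}$$

Let $\hat X$ be any predictor with finite Bayes risk $\bar R$. The variable $Y=(\hat X-X_{n+1})/\sigma_0+w_0$ is a function of $X_1,\dots,X_n$. By (18),

$$\bar R^{1/2}\ge(1-\Lambda n^{-1/2})\,\big[E(Y-t^\top w)^2\big]^{1/2}-\Lambda/n. \tag{19}$$

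$6^0$. *The lower bound.* We use the van Trees argument [Gill and Levit (1995)] in a direction that depends on the data. Integration by parts in $t$, with the data held fixed, gives

$$E\big[(Y-t^\top w)\,w^\top Gs\big]=E\,w^\top Gw=\operatorname{tr}G+O(\Lambda n^{-3/2}), \tag{20}$$

where the last step uses (18).

By (16), $E(|s-s_m|^2\mid t)=\operatorname{tr}(I_n(t)-I_m(t))\le\Lambda$. Also $E|s|^2\le\Lambda n$. Given $t$, both scores are quadratic polynomials in the data. Applying (7) conditionally on $t$, together with (18), we see that

$$w^\top Gs-\xi^\top Gs_m=(w-\xi)^\top Gs+\xi^\top G(s-s_m)$$

has root mean square at most $\Lambda/n$.

The vector $\xi$ is standard normal and independent of $s_m$, and $Es_ms_m^\top\le Ess^\top$. Thus

$$E(\xi^\top Gs_m)^2=\operatorname{tr}\big(G\,E[s_ms_m^\top]\,G\big)\le\operatorname{tr}G.$$

By (17), $\operatorname{tr}G$ is of order $\ln n/n$. The Cauchy–Schwarz inequality in (20) now gives

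$$\big[E(Y-t^\top w)^2\big]^{1/2}\ge(\operatorname{tr}G)^{1/2}-\Lambda/n.$$

With (17) and (19), we conclude that $\bar R\ge d_nJ_n(g)-C\ln\ln n/n$. Taking the supremum over $g$ completes the proof of (6). ■

### B.4 Proof of Theorem 4

Take $\Psi(z)=(1+z/2\rho)^b$ with $b=\lfloor\min(S,n/4)\rfloor\ge cN$. This process lies in $\mathcal H$ by (9), since $\sum|g_j|\rho^j=b\ln2$.

Put $\hat\Phi=1-\sum_j\hat\theta_jz^j$ and $F=\hat\Phi\Psi$. The polynomial $F$ has degree less than $n/2$. So the innovations in the prediction error $F(\mathsf B)\varepsilon_{n+1}$ are independent of $\hat\theta$, and $R=E\|F-1\|^2$. Since $F(0)=1$,

$$|F(z)-1|\le\|F-1\|/\sqrt3,\qquad|z|\le1/2. \tag{21}$$

(i) Comparing the objective at $\hat\theta$ and at zero gives $|\hat\theta|^2\le\sum_{t\le m}X_t^2$. Therefore

$$E|F(-1/2)|\le(1+\sqrt n)\Big(1-\frac1{4\rho}\Big)^b\le\frac13$$

when $N\ge C$ and $n\le e^{cN}$. By (21), $R\ge3(2/3)^2>1$.

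(ii) Suppose that $\|F-1\|\le1$ for some outcome. By (21), $\hat\Phi$ then has no zeros in $|z|\le1/2$, so $|\hat\Phi'(0)|\le2d$. Hence

$$b/(2\rho)=F'(0)-\hat\Phi'(0)\le1+2d\le3d.$$

It follows that $R\ge1$ if $d<b/(6\rho)$. We may thus assume $d\ge cN$.

Let $u$ be the coefficient vector of $F-1$. Put $y=(\varepsilon_t/\sigma_g)$ and $W=(\varepsilon_{t-j}/\sigma_g)$, where $d<t\le m$ and $1\le j\le d+b$. Let $\Pi$ project onto the span of the coefficient vectors of $z\Psi,\dots,z^d\Psi$. The residual vector is $\sigma_g(y+Wu)$, so the normal equations read $\Pi W^\top(y+Wu)=0$. For $v=\Pi W^\top y$ this gives

$$|v|^2=-u^\top W^\top Wv. \tag{22}$$

The entries of $W^\top y$ are centered and uncorrelated, with variance $m-d$. Hence $E|v|^2=d(m-d)\ge cdn$.

Let $x$ be any random vector whose entries are polynomials of degree at most three in the innovations. Each of $Wx$ and $W^\top x$, when defined, is part of the convolution of $x$ with a string $\zeta$ of at most $n$ independent standard normals. By Parseval's identity, the Cauchy–Schwarz inequality and (7), its expected squared length is at most

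$$\int E\big[|\hat\zeta|^2|\hat x|^2\big]\le Cn\,E|x|^2,$$

where hats denote Fourier transforms.

Applying this twice gives $E|W^\top Wv|^2\le Cn^2E|v|^2$. By (22) and the Cauchy–Schwarz inequality,

$$R=E|u|^2\ge cE|v|^2/n^2\ge cN/n.\qquad■$$

## C Proofs of auxiliary results

### C.1 Proof of Lemma 1

The first implication in (9) is immediate. The second is Carathéodory's coefficient inequality, since one of $\pm\operatorname{Re}g$ is bounded above by $S$. Together they give $2S/\rho\le N\le4S\rho/(\rho-1)^2$.

For (3), let $u$ be the boundary function of $\operatorname{Re}g$ on $|z|=\rho$. Then $\int u=0$ and $\ln l\le u\le\ln L$. For every $y$ we have $2\tau_g(0)=\int u\,(y-q)$, which is at most the integral in (3). By rotation, the same bound holds at every frequency. Equality holds when $u=\ln l$ on $\{q>y\}$ and $u=\ln L$ elsewhere, with $y$ chosen so that $\int u=0$.

A member of $\mathcal H_\rho[\kappa]$ maps the disc into a vertical strip of width $\ln\kappa$. By the Schwarz–Pick lemma, for $|z_0|=1$,

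$$|g'(z_0)|\le\frac{2\ln\kappa}{\pi}\,\frac{\rho}{\rho^2-1}.$$

Equality holds exactly for conformal maps onto such a strip that send $z_0$ to its midline. If in addition $g(0)=0$ and $z_0g'(z_0)<0$, then $g(z)=g^*(z/z_0)$, where

$$g^*(z)=-\frac{2\ln\kappa}{\pi}\Big[\arctan\frac{\rho(z-1)}{\rho^2-z}+\arctan\frac1\rho\Big].$$

Real coefficients force $z_0=\pm1$. This proves (2) and both uniqueness statements. Differentiating $g^*$ gives

$$\omega_*(\lambda)=\operatorname{Re}\frac1{1-\beta(1-\cos\lambda)-i\sqrt\beta\sin\lambda}=1-\frac{\beta\lambda^2}2+O(\lambda^4).\qquad■$$

### C.2 Proof of Lemma 2

Put $b(\lambda)=\chi_\delta(\lambda-\lambda_0)\ge0$ and $w=1-2|D|b$. By (11), $2|D|\chi\le1$ everywhere, and $|D|\chi\le0$ outside $[-2,2]$. So at most one term of (12) is positive, and $w\ge0$. Also $\int w=1$, and

$$\int w\ln w\le\int(w-1)^2=4\int(b')^2=C_\chi\delta.$$

Write $p_{n,g}=\prod_{i=1}^n(1-\zeta_iz)$, where $|\zeta_i|<1$ [Simon (2005, Section 1.7)]. For $|\zeta|<1$,

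$$|D|\ln|1-\zeta z|=-\operatorname{Re}\frac{\zeta z}{1-\zeta z}\le\frac12.$$

Hence $F=p_{n,g}e^g$ satisfies $|D|\ln|F|\le n/2-\tau_g$ and $\int\ln|F|=0$. By Jensen's inequality and the symmetry of $|D|$,

$$\ln\int|F|^2\ \ge\ \int w\ln|F|^2-\int w\ln w\ \ge\ 2\int b\,(2\tau_g-n)-C_\chi\delta.$$

A change of variable gives the claim. ■

### C.3 Proof of Lemma 3

We estimate an angle between past and future, in the manner of Helson and Sarason (1967).

The function $\Theta(z)=z^ne^{g(z)-g(1/z)}$ has modulus one on the unit circle. At $z=e^{-s+i\lambda}$,

$$\ln|\Theta|=-ns-2\sum_jg_j\sinh(js)\cos j\lambda\le-\mu.$$

By Cauchy's estimates, the part $\Theta_-$ of its Laurent series with negative indices satisfies, on the unit circle,

$$|\Theta_-|\le\theta:=e^{-\mu}/s\le1/2.$$

Let $H^2$ be the Hardy space. Since $e^{\pm g}$ are bounded and analytic,

$$\mathcal E:=\{pe^g:\deg p\le n\}=H^2\cap\Theta\overline{H^2}.$$

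Thus the sums $x+y$ with $x\in\overline{zH^2}$ and $y\in\Theta zH^2$ are dense in $\mathcal E^\perp$.

Write $y=\Theta y_0$. The function $(\Theta-\Theta_-)y_0$ lies in $zH^2$, so it is orthogonal to $1$ and to $x$. Consequently,

$$|\langle1,x+y\rangle|\le\theta\|y\|,\qquad|\langle x,y\rangle|\le\theta\|x\|\|y\|,\qquad\|x+y\|^2\ge(1-\theta^2)\|y\|^2.$$

The projection of $1$ onto $\mathcal E^\perp$ therefore has squared norm at most $\theta^2/(1-\theta^2)$. Since $F(0)=\langle F,1\rangle$ for $F\in\mathcal E$, the projection of $1$ onto $\mathcal E$ has squared norm $1/V_n(g)$. Hence

$$V_n(g)\le\frac{1-\theta^2}{1-2\theta^2}\le1+2\theta^2.\qquad■$$

### C.4 Proof of Lemma 4

Put $p=p_{n,g}$ and $F=pe^g$. By (9), Lemma 3 applies with a small constant $s$ and with $\mu\ge cn$. Thus $\|F-1\|^2=V_n(g)-1\le e^{-cn}$.

We have $|g|\le Cn$ on $|z|\le\sqrt\rho$. So $\|p\|\le e^{Cn}$, and $|F|\le e^{Cn}$ on $|z|=\sqrt\rho$. The coefficients of $F$ therefore satisfy

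$$|F_j|\le\min(e^{-cn},e^{Cn}\rho^{-j/2}),\qquad j\ge1.$$

Summing gives $\|F-1\|_\#\le e^{-cn}$, with a smaller $c$.

For the weight $|e^g|^2$, the reversed orthonormal polynomial of degree $n$ is $p/\sqrt{V_n(g)}$. On the unit circle, the Christoffel–Darboux formula [Simon (2005, Section 2.2)] reads

$$K_{n,g}=\frac{|F|^2}{V_n(g)}\Big(n-2\operatorname{Re}\frac{zp'}{p}\Big)=\frac{|F|^2}{V_n(g)}\Big(n-2\tau_g-2\operatorname{Re}\frac{zF'}{F}\Big).$$

Since $F-1$ and $F'$ are exponentially small, the second estimate follows. ■

### C.5 Proof of Lemma 5

(i) Choose the $e_i$ to be eigenfunctions of $QhQ$, so that $\int|e_i|^2h=\nu_i$. Taylor's formula at $\nu_i$ gives

$$0\le\int|e_i|^2\varphi(h)-\varphi(\nu_i)\le M\|(h-\nu_i)e_i\|^2=M\|(1-Q)he_i\|^2.$$

Sum over $i$.

(ii) The operator $(1-P)z^kP$ has norm at most one and rank at most $|k|$. Its Hilbert–Schmidt norm is therefore at most $\sqrt{|k|}$, which gives the first bound. The difference in the second bound is, up to sign, the Hilbert–Schmidt inner product of $(1-P)h_1P$ and $(1-P)h_2P$. ■

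### C.6 Proof of Lemma 6

We have $N\le2n$. By (9), there is an integer $D\le C_0\ln n$, with $C_0=C_0(\rho)$, such that each difference $h=u_{\bar g}-u_g$ lies within $n^{-2}$, in the norm $\|\cdot\|_\#$, of its Fourier partial sum $h_D$. Fix $\gamma\in(0,1/12]$ with $48\pi C_0\gamma\le0.04$. Measures of sets below are normalized to total mass one.

$1^0$. *Most frequencies are well observed.* The functions $\omega=1-2\tau_g/n$ have mean one and satisfy $|\hat\omega_k|\le C|k|\rho^{-|k|}$ for $k\ne0$. The functions with these two properties form a compact set in the uniform norm, and each has finitely many zeros. Hence there is $\theta=\theta(\rho)>0$ such that $\{|\omega|\le2\theta\}$ always has measure at most $\gamma/2$.

Take $\eta=\min(1/5,\gamma\theta/10)$ and $n_1=\lceil(1+2\eta)n\rceil$. Lemma 4 applies at sample size $n_1$, because $(1-\eta)(1+2\eta)>1$. The function $K_{n_1,g}-K_{n,g}$ is nonnegative with integral $n_1-n$. Therefore

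$$\int|K_{n,g}-n\omega|\le2(n_1-n)+1\le5\eta n.$$

As $K_{n,g}\ge0$, Markov's inequality shows that

$$K_{n,g}\ge\theta n\quad\text{outside a set of measure at most }\gamma. \tag{23}$$

$2^0$. *Distinct spectra differ at those frequencies.* Let $g,\bar g\in\mathcal H$ with $t=\|g-\bar g\|_\#\ge1/n$, and put $h=u_{\bar g}-u_g$. Let $\Omega$ be the set on which both $K_{n,g}$ and $K_{n,\bar g}$ are at least $\theta n$. By (23) and Markov's inequality, $h_D^2\le\gamma^{-1}\int\mathbf 1_\Omega h_D^2$ outside a set of measure at most $3\gamma$.

We use the trigonometric Remez inequality [Borwein and Erdélyi (1995, Theorem 5.1.2)]: a trigonometric polynomial of degree $D$ that is bounded by one outside a set of measure $s\le1/4$ is everywhere bounded by $e^{8\pi Ds}$. It gives

$$\int\mathbf 1_\Omega h_D^2\ge\gamma n^{-0.04}\|h_D\|_\infty^2.$$

By (10), $\|h_D\|_\infty\ge c\|h_D\|_\#/D^2\ge ct/\ln^2n$. Since $\|h-h_D\|_\infty\le n^{-2}$, we obtain

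$$\int\mathbf 1_\Omega h^2\ge n^{-0.05}t^2. \tag{24}$$

$3^0$. *Separation of the distributions.* Let $\mu_i$, $\nu_i$ and $\bar\nu_i$ be the ordered eigenvalues of $A_g(e^h)$, $A_g(h)$ and $A_{\bar g}(h)$. For every nonzero polynomial $p$, Jensen's inequality gives

$$\frac{\int h|p|^2f_g}{\int|p|^2f_g}\ \le\ \ln\frac{\int|p|^2f_{\bar g}}{\int|p|^2f_g}\ \le\ \frac{\int h|p|^2f_{\bar g}}{\int|p|^2f_{\bar g}}.$$

By the Courant–Fischer theorem, $\nu_i\le\ln\mu_i\le\bar\nu_i$. Apply Lemma 5 with $\varphi(y)=y_+^2$ and with $\varphi(y)=y_-^2$. Using (10) and (24),

$$\sum_i\ln^2\mu_i\ \ge\ \sum_i(\nu_i)_+^2+\sum_i(\bar\nu_i)_-^2\ \ge\ \int\big(K_{n,g}h_+^2+K_{n,\bar g}h_-^2\big)-32t^2\ \ge\ cn^{0.95}t^2.$$

Also $|\ln\mu_i|\le4t$, and $\ln\cosh y\ge cy^2/\max(1,|y|)$. So the Hellinger affinity of the two laws of $(X_1,\dots,X_n)$ satisfies

$$\prod_i\big[\cosh(\tfrac12\ln\mu_i)\big]^{-1/2}\le\exp\{-cn^{0.95}\min(t,t^2)\}. \tag{25}$$

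$4^0$. *Conclusion.* Choose $g^\circ\in\mathcal N_n$ within $1/(8n)$ of $g$. Under $g^\circ$, the probability that $\bar g$ has likelihood at least that of $g^\circ$ is bounded by their affinity. For $t\ge n^{-0.4}$, (25) and a union bound give

$$P_{g^\circ}\big(\|\tilde g-g^\circ\|_\#\ge t/2\big)\le\exp\{C\ln^2n-cn^{0.95}\min(t,t^2)\}.$$

The eigenvalues $\mu_i$ for the pair $g^\circ,g$ are within $1/n$ of one. Hence

$$E_{g^\circ}(dP_g/dP_{g^\circ})^2=\prod_i[1-(\mu_i-1)^2]^{-1/2}\le4.$$

It follows that $P_g(\mathcal A)\le2P_{g^\circ}(\mathcal A)^{1/2}$ for every event $\mathcal A$ determined by the sample. This proves the tail bound, and integration gives the moment bounds. ■
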